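# Limits of Rank Screening in Monotone Transformation Models for Censored Survival Data

Claude

*Autonomous unpublished manuscript*

## Summary

Censored rank independence screening (Song et al., 2014) orders covariates by a weighted Kendall's τ. We determine how far it can be improved in transformation models that are monotone in each of $s$ active variables. We assume $p$ independent continuous covariates, and independent censoring with an atom at the end of follow-up. Suppose first that a list of $d\ge s$ variables is judged by the Brier score lost in predicting which of two subjects fails first. If $p/d\to\infty$ and $(\log n)^2\ll s\ll\{n/\log(p/d)\}^{1/2}$, the minimax risk near a given marginal survival distribution is asymptotic to $\sigma s\{2\log(p/d)/n\}^{1/2}$, with $\sigma$ explicit. The centred Kendall statistic attains this risk without a marginal signal condition, so no joint method improves even the constant. Suppose next that the aim is to retain all of $s\approx n^\kappa$ interchangeable variables with nonvanishing total signal, where $0<\kappa<1/2$ and $d\le p^{1/2}$. The largest feasible order of $\log p$ is then $n^{1-2\kappa}$ for Kendall's τ and $n^{1-2\kappa}(\log n)^2$ for logistic rank scores. No method goes further.

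**Some key words:** Censored data; Influence of a variable; Kendall's τ; Minimax lower bound; Shock model; Sure screening property.

## 1. Introduction

This paper was prompted by a question about survival studies with thousands of genes and a few hundred patients. The genes are usually screened one at a time, although their effects may interact. How much could be gained by examining them jointly, if computation were free?

Fan & Lv (2008) introduced the sure screening property, and Li et al. (2012) established it for Kendall's τ. Song et al. (2014) treated censored outcomes by inverse probability weighting. Their guarantee allows $\log p=o(n^{1-2\kappa})$ when every active variable has rank correlation of order at least $n^{-\kappa}$ with the failure time. They verified this signal condition for coordinatewise monotone transformation models, under further assumptions of symmetry, unimodality and marginal effect size. Marginal signal conditions also underlie the support recovery results of Gamarnik & Gaudio (2019) for sparse isotonic regression, and those of Klusowski & Tian (2020) for decision stumps.

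Sharp lower bounds for variable selection are known in Gaussian sequence models (Butucea et al., 2018), where the difficulty comes from noise. In a monotone model the failure time can be almost a function of the covariates, and one might expect a joint method to exploit this. We know of no earlier minimax lower bound for screening in these models without a marginal signal condition.

We give two such bounds, each with a matching procedure, for independent covariates and the censoring assumption of Song et al. (2014). First, for a prediction loss and $s\gg(\log n)^2$, Kendall screening is asymptotically minimax with the exact constant whenever the minimax risk tends to zero. Second, for sure screening of polynomially many interchangeable variables, its limit on $\log p$ can be raised by a factor of order $(\log n)^2$, and by no more.

Several ideas come from the study of Boolean functions. Influences of monotone Boolean functions are marginal correlations, and Kahn et al. (1988) showed that one of them is logarithmically larger than the variance alone requires. We use the continuous version of Keller (2011). Random monotone functions that resemble noise are due to Talagrand (1996) and Blum et al. (1998), and Chen et al. (2017) used them to switch other variables on and off. O'Donnell & Wimmer (2013) matched the weak learning bound of Blum et al. (1998) by an influence inequality, and Biau (2026) uses influences to estimate monotone functions on the discrete cube. Our Proposition 1 is related to the bivariate bounds on Chatterjee's coefficient of Ansari & Rockel (2025) and Rockel (2026). The contributions here are the two screening limits, and a least favourable model that makes an influence inequality and an efficiency bound sharp at the same time.

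## 2. Censored rank screening and its loss

We observe $n\ge2$ independent copies $(X_{1i},\dots,X_{pi},V_i,\Delta_i)$ of $(X,V,\Delta)$, where $X=(X_1,\dots,X_p)$, $V=\min(T,C)$ and $\Delta=I(T\le C)$. The following conditions hold throughout.

**A.** The censoring time $C$ is independent of $(X,T)$ and has a fixed distribution. For some $\nu>0$, $g=\mathrm{pr}(C=\nu)>0$ and $\mathrm{pr}(C>\nu)=0$.

**M.** The covariates are independent and continuously distributed, and
$$H(T)=m(X)+\varepsilon .$$
Here $H$ is strictly increasing, and $\varepsilon$ is independent of $X$ with a continuous distribution function. For each $k$, the function $m$ is either nondecreasing or nonincreasing in $x_k$.

Let $\mathcal M$ be the set of coordinates on which $m$ depends, and let $\mathcal P(s)$ be the class of such laws $P$ with $|\mathcal M|\le s$. We take each $X_k$ to be uniform on $(0,1)$. This does not affect rank procedures, and it only strengthens the lower bounds. Write $G(t)=\mathrm{pr}(C\ge t)$, and let $F_P$ be the distribution function of $T$.

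For an independent copy $(X',T')$, put $D=I\{T'<\min(T,\nu)\}$. The screening utility and its estimate are
$$\tau_k=E\{D\,\mathrm{sgn}(X_k-X_k')\},\qquad 
\hat\tau_k=\frac1{n(n-1)}\sum_{i\ne j}\frac{\Delta_jI(V_i>V_j)}{\hat G(V_j)^2}\,\mathrm{sgn}(X_{ki}-X_{kj}),$$
where $\hat G$ is the left-continuous Kaplan–Meier estimator of $G$. Let $\hat{\mathcal M}$ index the $d$ largest values of $|\hat\tau_k|$.

After symmetrization over pairs, the statistic of Song et al. (2014) equals $\hat\tau_k/2$ plus a term common to all $k$. That term is zero for uncensored data. We omit it because it does not tend to zero when $\mathrm{pr}(T>\nu)>0$.

Let $q(X,X')=E(D\mid X,X')$. The loss from keeping only the variables in a set $A$ is
$$L(A)=E\{q-E(q\mid X_A,X_A')\}^2 .$$
This is the increase in the best attainable Brier score for $D$. In particular, $L(\emptyset)=\mathrm{var}(q)$ measures the total signal. A *screening rule* is any possibly randomized function $\hat A$ of the data with $|\hat A|\le d$.

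## 3. Exact minimax risk

A variable with small Kendall's τ can be discarded at little cost, whatever its interactions with the others.

**Proposition 1.** *Under Condition M, $L(A)\le\sum_{k\notin A}|\tau_k|$ for every set $A$.*

Define
$$\sigma^2(F)=\frac13\int_0^\nu\frac{\{1-F(t)\}^2}{G(t)}\,dF(t),\qquad \psi_n=s\left\{\frac{2\log(p/d)}{n}\right\}^{1/2}.$$
In the absence of censoring, $\sigma(F)=1/3$.

**Theorem 1.** *Under Conditions A and M, there is a constant $K$, depending only on $g$, such that for $s\le d\le p$ and all $P\in\mathcal P(s)$,*
$$E\,L(\hat{\mathcal M})\le\{\sigma(F_P)+Kn^{-1/6}\}\psi_n+Ksn^{-1/2}.$$

**Theorem 2.** *Assume Conditions A and M, $s\le d$, $p/d\to\infty$ and $s/(\log n)^2\to\infty$. Let $F$ be a continuous distribution function with $F(0)=0$ that is strictly increasing on $\{t\ge0:F(t)<1\}$. Let $\hat A$ be any sequence of screening rules, which may use $F$ and $G$.*

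*(i) If $\psi_n\to0$, there are laws $P_n\in\mathcal P(s)$, with $F_{P_n}\to F$ uniformly, under which*
$$E\,L(\hat A)\ge\{\sigma(F)-o(1)\}\psi_n .$$

*(ii) If $\liminf\psi_n>0$, then $\liminf\,\sup_{P\in\mathcal P(s)}E\,L(\hat A)>0$.*

Since $1/G$ has bounded variation on $[0,\nu]$, integration by parts shows that $\sigma(F_{P_n})\to\sigma(F)$ whenever $F_{P_n}\to F$ uniformly. The bounds in Theorem 1 and Theorem 2(i) therefore agree to first order. Kendall screening attains the optimal constant at every such $F$, without knowledge of $F$, $G$ or $s$.

Under the assumptions of Theorem 2, the risk can be made uniformly negligible if and only if $s^2\log(p/d)=o(n)$. For $s\approx n^\kappa$ this reads $\log(p/d)=o(n^{1-2\kappa})$. Thus the exponent obtained by Song et al. (2014) from a marginal signal condition is also a limit imposed by the model.

## 4. Sure screening of interchangeable variables

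Retaining every active variable requires that none be negligible. We express this without reference to any marginal statistic. Let $\mathcal S(s,v)$ consist of the laws in $\mathcal P(s)$ with $|\mathcal M|=s$ and $L(\emptyset)\ge v$ that satisfy the following condition.

**S.** After $x_k$ is replaced by $1-x_k$ in each coordinate in which $m$ decreases, $m$ is invariant under a transitive group of permutations of $\mathcal M$.

Condition S covers linear models with equal absolute coefficients, series systems, and systems of identical pathways. By Proposition 1, $|\tau_k|\ge v/s$ for all $k\in\mathcal M$. For $s\approx n^\kappa$, this is the signal condition of Song et al. (2014), restricted to the follow-up period.

A better statistic for this class gives more weight to extreme ranks. Let $R_{ki}$ be the rank of $X_{ki}$ among $X_{k1},\dots,X_{kn}$, and put
$$z_l=n\int_{(l-1)/n}^{l/n}\log\frac u{1-u}\,du,\qquad
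\tilde\tau_k=\frac1{n(n-1)}\sum_{i\ne j}\Delta_jI(V_i>V_j)(z_{R_{ki}}-z_{R_{kj}}).$$
Let $\tilde{\mathcal M}$ index the $d$ largest values of $|\tilde\tau_k|$. Logit ranks were used to test association with censored data by O'Brien (1978).

**Theorem 3.** *Assume Conditions A and M. Fix $0<\kappa<1/2$ and $0<v\le1/5$, and let $s=\lceil n^\kappa\rceil\le d\le p^{1/2}$. There are positive constants $c$ and $K$, depending only on $(\kappa,v,g)$, for which the following hold.*

*(i) If $\log p\le cn^{1-2\kappa}(\log n)^2$, then $\mathrm{pr}(\mathcal M\subset\tilde{\mathcal M})\to1$ uniformly over $\mathcal S(s,v)$.*

*(ii) If $\log p\ge Kn^{1-2\kappa}(\log n)^2$, then for every sequence of screening rules there are laws in $\mathcal S(s,v)$ under which $\mathrm{pr}(\mathcal M\cap\hat A=\emptyset)\to1$.*

*(iii) If $\log p\le cn^{1-2\kappa}$, then $\mathrm{pr}(\mathcal M\subset\hat{\mathcal M})\to1$ uniformly over $\mathcal S(s,v)$. If $\log p\ge Kn^{1-2\kappa}$, there are laws in $\mathcal S(s,v)$ under which $\mathrm{pr}(\mathcal M\cap\hat{\mathcal M}=\emptyset)\to1$.*

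In the worst case, only a constant factor in $\log p$ separates finding all the active variables from finding none.

## 5. The least favourable models

Both minimax lower bounds use a shock model of the type of Marshall & Olkin (1967), with the shocks drawn once for the whole population. It is a survival analogue of the random functions of Blum et al. (1998). For $0<a\le1$ and $J,B\subset\{1,\dots,r\}$, define
$$\lambda_J=\frac{a^{|J|}}{(1+a/2)^r},\qquad \lambda(B)=\sum_{J\subset B}\lambda_J=\frac{(1+a)^{|B|}}{(1+a/2)^r}.$$
Draw independent exponential times $\gamma_J$ with rates $\lambda_J$, and set
$$m_0(B)=\min_{J\subset B}\gamma_J. \tag{1}$$
Here $B$ records which of a subject's $r$ covariates exceed their medians.

For fixed shocks, $m_0$ is a deterministic monotone function. For fixed $B$, it is exponential with rate $\lambda(B)$. When $ar$ is a large multiple of $\log n$, the shock that causes one subject to fail is unlikely to apply to anyone else in the sample. The data then resemble a proportional hazards model with coefficients of order $(\log n)/r$, although the covariates determine the outcome. This leads to Theorem 3(ii).

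For Theorem 2 we use $r=o(s)$ variables in this way. Each remaining active variable governs a rare competing risk, which operates when that variable exceeds a threshold determined by the first $r$ variables. Rare threshold effects give asymptotic equality in Proposition 1. We choose the thresholds and the times of these risks so that, at the same time, $\hat\tau_k$ is an efficient test statistic.

## 6. Discussion

The upper bounds use independence of the covariates, which Song et al. (2014) do not assume. In return, Theorem 1 needs none of their conditions on symmetry, unimodality or marginal effect size. The lower bounds remain valid for any larger class of covariate distributions.

The results concern worst cases. The least favourable laws have small errors and high-order interactions, so joint methods may well do better in additive or linear submodels. The constant in Theorem 2 is specific to the pairwise Brier loss. We have not determined the minimax risk when $s=O\{(\log n)^2\}$, or the best constants in Theorem 3.

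## Appendix

### Preliminary lemmas

The positive constants $c$ and $K$ may change from line to line. They depend only on $g$ in Lemma 4 and Theorem 1, and elsewhere only on quantities held fixed as $n\to\infty$.

**Lemma 1** (Bitouzé et al., 1999, Theorem 1). *Let $T$ and $C$ be independent, with $F_P$ continuous. There is an absolute constant $K_0$ such that, for $y>0$,*
$$\mathrm{pr}\Big[n^{1/2}\sup_t\{1-F_P(t)\}|\hat G(t)-G(t)|>y\Big]\le2.5\exp(-2y^2+K_0y).$$

**Lemma 2** (Keller, 2011; Theorem 2 of arXiv:0905.4216). *Let $\mathrm{Ent}(t)=-t\log t-(1-t)\log(1-t)$. For measurable $f:[0,1]^s\to\{0,1\}$, let $E_kf$ be its integral over the $k$th coordinate. There is an absolute constant $c>0$ such that, under Lebesgue measure,*
$$\max_kE\{\mathrm{Ent}(E_kf)\}\ge c\,\mathrm{var}(f)\,(\log s)/s.$$

**Lemma 3.** *Let $f:(0,1)^2\to[0,1]$ be nondecreasing in its first argument and nonincreasing in its second. For independent uniform variables $U$ and $U'$,*
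$$\mathrm{var}\{f(U,U')\}\le E\{f(U,U')\,\mathrm{sgn}(U-U')\}.$$

*Proof.* We have $f=\int_0^1I(f>y)\,dy$, and the variance is convex. It therefore suffices to take $f=I\{u'<\phi(u)\}$ with $\phi:(0,1)\to[0,1]$ nondecreasing. Put $\mu=\int\phi$ and $x=\int\{\phi(u)-u\}_+du$. The two sides are $\mu-\mu^2$ and $\mu-2x$, so we must show that $\mu\ge(2x)^{1/2}$.

Let $\Omega=\{u:\phi(u)>u\}$, let $l(u)$ be the measure of $\Omega\cap(0,u]$, and put $l=l(1)$. If $u\in\Omega$, then $[u,\phi(u))\subset\Omega$. Hence
$$x\le\int_\Omega\{l-l(u)\}\,du=l^2/2.$$
Also $\Omega\cap(0,u]\subset(0,\phi(u)]$, so $\phi(u)\ge l(u)$ and
$$\mu\ge x+\int_\Omega u\,du+\int_{\Omega^c}l(u)\,du=x+l-l^2/2 .$$
The equality holds because the two integrals together measure the pairs $u'<u$ with at least one member in $\Omega$. Since $y-y^2/2$ increases on $[0,1]$ and $l\ge(2x)^{1/2}$, the right side is at least $(2x)^{1/2}$. ∎

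Almost surely, no observed failure is tied with another observation. Put
$$N_j=\sum_iI(V_i>V_j),\quad \xi_{kj}=\frac{\sum_iI(V_i>V_j)\,\mathrm{sgn}(X_{ki}-X_{kj})}{N_j+1},\quad w_j=\frac{\Delta_j(N_j+1)}{n(n-1)\hat G(V_j)^2}.$$
Then $\hat\tau_k=\sum_jw_j\xi_{kj}$. Let $\hat\sigma=(n/3)^{1/2}\|w\|_2$. Define $w_j^0$, $\tau_k^0$ and $\sigma^0$ by putting $G$ in place of $\hat G$.

The variable $\tau_k^0$ is a U-statistic with mean $\tau_k$ and kernel bounded by $g^{-2}$. Since $|\xi_{kj}|\le1$, Hoeffding's (1963) inequality gives
$$|\hat\tau_k-\tau_k|\le\|w-w^0\|_1+|\tau_k^0-\tau_k|,\qquad \mathrm{pr}(|\tau_k^0-\tau_k|>x)\le2e^{-cnx^2}. \tag{A1}$$

**Lemma 4.** *(a) We have $E\|w-w^0\|_1\le Kn^{-1/2}$ and $E\hat\sigma\le\sigma(F_P)+Kn^{-1/6}$.*

*(b) Given all the $(V_i,\Delta_i)$, the variables $\xi_{kj}$ with $k\notin\mathcal M$ and $\Delta_j=1$ are independent and symmetric. Each satisfies $E\exp(y\xi_{kj})\le\exp(y^2/6)$ for all $y$, and has variance at least $1/4$ if $N_j\ge1$.*

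*Proof.* (a) Write $S=1-F_P$, let $\hat S$ be its left-continuous Kaplan–Meier estimator, and let $Y(t)=n^{-1}\sum_iI(V_i\ge t)$. Then $Y=\hat S\hat G$. Consequently $w_j$ is $n\hat S(V_j)/(n-1)$ times the size of the jump of $\hat S$ at $V_j$, and
$$\sum_{V_j\ge t}w_j\le2\hat S(t)^2,\qquad \sum_{V_j\ge t}w_j^0\le2Y(t)^2/g^2. \tag{A2}$$

Let $\delta=\sup S|\hat G-G|+\sup|Y-SG|$. By Lemma 1 and the Dvoretzky–Kiefer–Wolfowitz inequality, $\mathrm{pr}(\delta>x)\le Ke^{-cnx^2}$. Let $t_n$ be the smaller of $\nu$ and the first time at which $S=n^{-1/3}$.

Suppose that $\delta\le gn^{-1/3}/2$. On $[0,t_n]$ we then have $|\hat G-G|\le\delta/S\le g/2$ and $Y\le2S$. Hence $|w_j-w_j^0|\le K\delta/n$ when $V_j\le t_n$. If $t_n=\nu$, there are no other terms. Otherwise $Y(t_n)$ and $\hat S(t_n)=Y(t_n)/\hat G(t_n)$ are at most $Kn^{-1/3}$, and by (A2) the other terms sum to at most $Kn^{-2/3}$.

The event $\delta>gn^{-1/3}/2$ has probability at most $K\exp(-cn^{1/3})$, and $\|w-w^0\|_1\le K$ always, by (A2). Therefore
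$$E\|w-w^0\|_1\le Kn^{-1/2},\qquad E\|w-w^0\|_2\le Kn^{-2/3}.$$
Given $\Delta_j=1$ and $V_j=t$, the count $N_j$ is binomial with parameters $n-1$ and $S(t)G(t)$, for $F_P$-almost every $t$. Thus $E\{(\sigma^0)^2\}\le\sigma^2(F_P)+K/n$. The triangle inequality completes (a).

(b) Arrange the subjects in decreasing order of $V_i$. The values of the inactive covariates remain independent and uniform. The ranks of successive values among their predecessors are therefore independent and uniformly distributed. Hence $(N_j+1)\xi_{kj}$ is uniform on $\{-N_j,-N_j+2,\dots,N_j\}$, and $\xi_{kj}$ has variance $N_j(N_j+2)/\{3(N_j+1)^2\}$.

Adding to $\xi_{kj}$ an independent variable uniform between $\pm(N_j+1)^{-1}$ produces a uniform variable on $(-1,1)$. By Jensen's inequality, $E\exp(y\xi_{kj})\le(\sinh y)/y\le\exp(y^2/6)$. ∎

### Proof of the upper bound on the risk

*Proof of Proposition 1.* Condition on $(X_A,X_A')$ and apply the Efron–Stein (1981) inequality to the independent pairs $(X_k,X_k')$, $k\notin A$. This gives $L(A)\le\sum_{k\notin A}E\{\mathrm{var}_k(q)\}$, where $\mathrm{var}_k$ is the variance over the $k$th pair with all other coordinates fixed.

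The indicator $D$ is nondecreasing in $T$ and nonincreasing in $T'$. If $m$ is nondecreasing in $x_k$, Lemma 3 therefore gives $E\{\mathrm{var}_k(q)\}\le\tau_k$. In the other case, exchanging the two arguments gives the bound $-\tau_k$. ∎

*Proof of Theorem 1.* We have $\tau_k=0$ for $k\notin\mathcal M$. Proposition 1, (A1) and Lemma 4(a) yield
$$E\,L(\hat{\mathcal M})\le Ksn^{-1/2}+E\sum_{k\in\mathcal M\setminus\hat{\mathcal M}}|\hat\tau_k| .$$
If $j\ge1$ active variables are missed, then at least $d-s+j$ inactive variables have values of $|\hat\tau_k|$ no smaller than those of all the missed ones. Since $j/(d-s+j)\le s/d$, for any $x\ge0$,
$$\sum_{k\in\mathcal M\setminus\hat{\mathcal M}}|\hat\tau_k|\le sx+\frac sd\sum_{k\notin\mathcal M}(|\hat\tau_k|-x)_+ . \tag{A3}$$

Take $x=\hat\sigma\{2\log(p/d)/n\}^{1/2}$ and condition on the $(V_i,\Delta_i)$. If $\hat\sigma=0$, all the statistics vanish. Otherwise Lemma 4(b) gives $\mathrm{pr}(|\hat\tau_k|>y)\le2\exp\{-ny^2/(2\hat\sigma^2)\}$ for $k\notin\mathcal M$, and hence
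$$E(|\hat\tau_k|-x)_+\le(d/p)\,\hat\sigma(2\pi/n)^{1/2}.$$
The conditional mean of the right side of (A3) is thus at most $\hat\sigma\{\psi_n+s(2\pi/n)^{1/2}\}$. Now use Lemma 4(a) and $\sigma^2(F_P)\le1/(9g)$. ∎

### Proof of the lower bound on the risk

We use the notation of §5. For independent uniformly random subsets $B,B'$ of $\{1,\dots,r\}$, multiplying over coordinates gives
$$E\lambda(B)=1,\quad E\{\lambda(B)^2\}\le e^{ra^2/4},\quad E\frac{\lambda(B\cap B')}{\lambda(B)}=\Big(1-\frac a{4+4a}\Big)^r\le e^{-ar/8}. \tag{A4}$$

**Lemma 5.** *Let $m_J(\cdot)$, $J\subset\{1,\dots,r\}$, be independent random functions such that $m_J(u)$ has hazard function $\lambda_Jh(t,u)$, where $h\ge1$. Put $m(B,u)=\min_{J\subset B}m_J(u)$. For fixed points $(B_i,u_i)$, $i=1,\dots,N$, the total variation distance between the joint law of the $m(B_i,u_i)$ and the product of their marginal laws is at most*
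$$2\sum_{i\ne j}\lambda(B_i\cap B_j)/\lambda(B_i).$$

*Proof.* Call $J$ shared if it is contained in at least two of the $B_i$. In the minimum defining $m(B_i,u_i)$, replace every shared term by a fresh independent copy, separately for each $i$. The new minima are independent and have the original marginal laws.

The old and new $i$th minima agree unless one of them is attained at a shared set. The hazards are proportional, so each is attained at $J\subset B_i$ with probability $\lambda_J/\lambda(B_i)$. The shared subsets of $B_i$ have total weight at most $\sum_{j\ne i}\lambda(B_i\cap B_j)$. Summing over $i$ gives the bound. ∎

**Lemma 6.** *Let $F$ be as in Theorem 2, write $\sigma=\sigma(F)$, and fix $0<\rho<1$. Suppose that $p/d\to\infty$, and that positive integers $r,s_1$ and a number $\eta\ge1/n$ satisfy*
$$r+s_1\le d,\qquad r/(\log n)^2\to\infty,\qquad s_1\eta\to0,\qquad n\eta^2\sigma^2/8\le\rho\log(p/d).$$
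*For any screening rules $\hat A$ there are $P_n\in\mathcal P(r+s_1)$, with $F_{P_n}\to F$ uniformly, such that $E\,L(\hat A)\ge\{1-o(1)\}s_1\eta\sigma^2/2$.*

*Proof.* Change the time scale by $t\mapsto-\log\{1-F(t)\}$; this map will be the transformation $H$. We may then take $F$ to be standard exponential, provided that $\nu=\infty$ is allowed. Let $b(t)=e^{-t}/G(t)$ for $t<\nu$, and $b(t)=0$ otherwise. Both $b$ and $\bar b=\int b$ are at most $1/g$, and
$$\int b(t)e^{-2t}\,dt=\int b(t)^2G(t)e^{-t}\,dt=3\sigma^2. \tag{A5}$$
Take $a=40(\log n)/r$. Then $ra^2\to0$, so $\lambda(B)\to1$ in mean square. The last bound in (A4) equals $n^{-5}$.

*Step 1: a prior on $\mathcal P(r+s_1)$.* Draw the following independently:

- the times $\gamma_J$ in (1);
- distinct indices $\pi_1,\dots,\pi_{s_1}$, uniformly from $\{r+1,\dots,p\}$;
- for each $J$ and each $k\le s_1$, a Poisson process $\Pi_{Jk}$ on $(0,1)\times(0,\nu)$ with intensity $\eta\lambda_Jb(t)\,d\theta\,dt$.

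Write $B=\{k\le r:X_k>1/2\}$ and $U_k=X_{\pi_k}$. Let $m_J(u)$ be the minimum of $\gamma_J$ and all times $t$ such that $(\theta,t)\in\Pi_{Jk}$ and $\theta\le u_k$ for some $k$. Set
$$T=m(B,U)+\varepsilon,\qquad m(B,U)=\min_{J\subset B}m_J(U),$$
where $\varepsilon$ is uniform on $(0,\zeta)$ and $\zeta\le1/n$ is chosen below. Every realization of $m$ is nonincreasing in each covariate, so it defines a law in $\mathcal P(r+s_1)$.

Lemma 5 applies with $h(t,u)=1+\eta b(t)\sum_ku_k$. Averaged over the shocks, the joint law of $\pi$ and the data is within $2n^{-3}$ in total variation of a law under which the values of $m$ for the $n$ subjects are conditionally independent, with hazard
$$h_1(t)=\lambda(B)\Big\{1+\eta b(t)\sum_kU_k\Big\}. \tag{A6}$$
These values have conditional densities, and translation is continuous in $L^1$. We can therefore choose $\zeta$ so small that deleting the errors changes the latter law by at most $1/n$.

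*Step 2: each $\pi_k$ is unlikely to be selected.* By Step 1 we may assume that $T$ has hazard (A6). Fix $k$. Let $Q$ be the joint law of $\pi$ and the data when $U_k$ in (A6) is replaced by $1/2$, and call the resulting hazard $h_0$. Under $Q$, given the data and the other indices, $\pi_k$ is uniform on more than $p-d$ positions. Hence $Q(\pi_k\in\hat A)\le d/(p-d)$.

Write $h_1=(1+y)h_0$, so that $|y(t)|\le\eta b(t)|U_k-1/2|$. Given $\pi$, the log likelihood ratio of one observation is
$$\mathcal L=\Delta\log\{1+y(V)\}-\int_0^Vy(t)h_0(t)\,dt .$$
We have $|\mathcal L|\le K\eta\{1+\lambda(B)\}$, so $E(\mathcal L^2)\le K\eta^2$. Under (A6), $E\{\Delta f(V,X)\}=E\int_0^Vf(t,X)h_1(t)\,dt$ for bounded $f$. Therefore
$$E\mathcal L=E\left(\Delta\Big[\log\{1+y(V)\}-\frac{y(V)}{1+y(V)}\Big]\right)\le\{1+o(1)\}\frac{\eta^2}2E\{\Delta b(V)^2(U_k-1/2)^2\}.$$

Since $\lambda(B)\to1$ and $s_1\eta\to0$, the law of $(U_k,T)$ converges in total variation to that of independent uniform and standard exponential variables. By (A5), the last expectation tends to $\sigma^2/4$. The log likelihood ratio of the sample thus has mean at most $\{\rho+o(1)\}\log(p/d)$ and variance at most $K\log(p/d)$.

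Split according to whether it exceeds $\{(1+\rho)/2\}\log(p/d)$, and apply Chebyshev's inequality. Uniformly in $k$,
$$\mathrm{pr}(\pi_k\in\hat A)\le(p/d)^{(1+\rho)/2}\frac d{p-d}+o(1)=o(1). \tag{A7}$$

*Step 3: the cost of omitting $\pi_k$.* For a fixed realization of the prior, put
$$f_k=E(q\mid B,B',U_k)-E(q\mid B,B').$$
Define $f_k'$ in the same way with $U_k'$, and let $\ell_k=E(f_k^2)+E(f_k'^2)$. The functions $f_k$ and $f_k'$ with $\pi_k\notin A$ are mutually orthogonal, and are orthogonal to every function of $(X_A,X_A')$. Also $E(qf_k)=E(f_k^2)$, and likewise for $f_k'$. Bessel's inequality gives
$$L(A)\ge\sum_k\ell_kI(\pi_k\notin A)\quad\text{for every }A. \tag{A8}$$

We next bound the prior moments of $\ell_k$. The function $f_k$ vanishes unless some $\Pi_{Jk}$ with $J\subset B$ is nonempty, and $E(f_k^2\mid B,B')\le1/4$. The same holds for $f_k'$ with $B'$. Thus $\ell_k\le\sum_J2^{-|J|}|\Pi_{Jk}|$. This sum has mean $\eta\bar b$ and variance
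$$\eta\bar b\left(\frac{1+a/4}{1+a/2}\right)^r\le\eta\bar b\,n^{-5}.$$
It follows that $E(\ell_k^2)\le K\eta^2$.

For the mean, condition on $(B,B')$. By (A4), outside a set of probability $o(1)$ we have $\lambda(B)=1+o(1)$, $\lambda(B')=1+o(1)$ and $\lambda(B\cap B')=o(1)$, uniformly. For such pairs, Lemma 5 shows that $T_0=m_0(B)$ and $T_0'=m_0(B')$ are within $o(1)$ in total variation of two independent standard exponential variables. They are independent of the Poisson processes.

Consider all the processes $\Pi_{Jj}$ with $j\le s_1$ and with $J\subset B$ or $J\subset B'$. Their total intensity is $O(s_1\eta)=o(1)$. Let $\mathcal E$ be the event that they contain exactly one point $(\theta,t)$, and that it lies in some $\Pi_{Jk}$ with $J\subset B$ and $J\not\subset B'$. Define $\mathcal E'$ by exchanging $B$ and $B'$. Each event has probability $\{1+o(1)\}\eta\bar b$, and given either one, $(\theta,t)$ has density $b(t)/\bar b$.

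Provided that the inequalities below hold with gaps exceeding $\zeta$, the function $q$ is as follows.

- On $\mathcal E$, if $t<T_0'<\min(T_0,\nu)$, then $q=I(U_k<\theta)$.
- On $\mathcal E'$, if $t<\min(T_0,\nu)<T_0'$, then $q=I(U_k'\ge\theta)$.

In these cases $f_k$ and $f_k'$, respectively, have conditional second moment $\theta(1-\theta)$, whose integral is $1/6$. For independent standard exponential variables and $t<\nu$, the two orderings partition $\{T_0>t,\ T_0'>t\}$ up to a null set. Since $\zeta\to0$, (A5) gives
$$E\ell_k\ge\{1-o(1)\}\frac\eta6\int b(t)e^{-2t}\,dt=\{1-o(1)\}\frac{\eta\sigma^2}2 .$$
By (A7), (A8) and the Cauchy–Schwarz inequality, the Bayes risk is at least
$$\sum_k\Big[E\ell_k-\{E(\ell_k^2)\,\mathrm{pr}(\pi_k\in\hat A)\}^{1/2}\Big]\ge\{1-o(1)\}s_1\eta\sigma^2/2 .$$

*Step 4: the marginal distribution.* The prior mean of $F_P(t)$ tends to $1-e^{-t}$ uniformly in $t$. Lemma 5 with two independent subjects gives $\mathrm{var}\{F_P(t)\}\le4n^{-5}$. Apply Chebyshev's inequality with deviation $n^{-1/2}$ at the exponential quantiles of levels $j/n$, $1\le j<n$, and use monotonicity between them. This shows that $\sup|F_P-F|=o(1)$ outside a set of prior probability at most $4n^{-3}$.

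Since $L\le1$ and $\eta\ge1/n$, that set contributes $o(\eta)$ to the Bayes risk. Some realization outside it has the required risk. ∎

*Proof of Theorem 2.* Take $r=\lceil s^{1/2}\log n\rceil$ and $s_1=s-r$. Then $r/(\log n)^2\to\infty$ and $s_1/s\to1$.

For (i), apply Lemma 6 with $\eta=2\rho^{1/2}\psi_n/(s\sigma)$. It gives the lower bound $\{\rho^{1/2}\sigma-o(1)\}\psi_n$. This holds for each $\rho<1$, and a diagonal choice of the laws proves (i).

For (ii), replace $s$ by $\min(s,\lceil n^{1/2}\rceil)$ before defining $r$ and $s_1$. This shrinks the class and preserves the hypotheses. Suppose that the maximum risk $e_n$ tends to zero along a subsequence, and take $\eta=(e_n^{1/2}+n^{-1/4})/s$. Then $s\eta\to0$ and
$$n\eta^2/\log(p/d)=2(s\eta)^2/\psi_n^2\to0.$$
Lemma 6 gives $e_n\ge c(e_n^{1/2}+n^{-1/4})$ along the subsequence, which contradicts $e_n\to0$. ∎

### Proof of the limits of sure screening

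*Proof of Theorem 3(i).* Reflecting a covariate changes only the sign of its statistic, so we may assume that $m$ is nondecreasing. Put $Z_k=\log\{X_k/(1-X_k)\}$ and
$$\omega_k=E\{\Delta'I(V>V')(Z_k-Z_k')\}=E\{G(T')^2D\,(Z_k-Z_k')\}.$$
This is zero for $k\notin\mathcal M$. The function $\{G(T')^2-g^2\}D$ is nondecreasing in $T$ and nonincreasing in $T'$, so its covariance with $Z_k-Z_k'$ is nonnegative. Hence $\omega_k\ge g^2E\{q\,(Z_k-Z_k')\}$.

Since $\int_{1-t}^1\log\{u/(1-u)\}\,du=\mathrm{Ent}(t)$, a nondecreasing indicator $f(X_{\mathcal M})$ satisfies $E(fZ_k)=E\{\mathrm{Ent}(E_kf)\}$. If $f$ is invariant under a transitive group, Lemma 2 gives
$$E(fZ_k)\ge c\,\mathrm{var}(f)(\log s)/s\qquad(k\in\mathcal M).$$
Integrating over level sets and using convexity of the variance extends this to invariant nondecreasing $f$ with values in $[0,1]$. Apply it to $q(\cdot,x')$ and to $1-q(x,\cdot)$. As $E\,\mathrm{var}(q\mid X')+E\,\mathrm{var}(q\mid X)\ge\mathrm{var}(q)\ge v$, we obtain
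$$\omega_k\ge cg^2v(\log s)/s\qquad(k\in\mathcal M). \tag{A9}$$

Let $\tilde\tau_k^0$ be $\tilde\tau_k$ with $Z_{ki}$ in place of $z_{R_{ki}}$. It is a U-statistic with mean $\omega_k$ and a kernel with exponential tails. Hoeffding's (1963) representation as an average of means of independent terms yields the Bernstein bound $\mathrm{pr}(|\tilde\tau_k^0-\omega_k|>x)\le2e^{-cnx^2}$ for $0<x\le1$.

Next, $|\tilde\tau_k-\tilde\tau_k^0|\le2n^{-1}\sum_i|z_{R_{ki}}-Z_{ki}|\le2W_k$, where $W_k$ is the $L^1$ distance between the empirical and true quantile functions of $Z_k$. This equals the $L^1$ distance between the corresponding distribution functions. Integrating the binomial standard deviation therefore gives $EW_k\le Kn^{-1/2}$.

The Doob martingale differences of $W_k$ are bounded in absolute value by $(|Z_{ki}|+E|Z_k|)/n$. Their conditional moment generating functions at $y$ are thus at most $\exp(Ky^2/n^2)$ for $|y|\le cn$. Chernoff's bound, combined with the preceding estimates, gives
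$$\mathrm{pr}(|\tilde\tau_k-\omega_k|>x)\le Ke^{-cnx^2}\qquad(0<x\le1).$$

Take $x$ to be one third of the bound in (A9). Outside an event of probability at most $Kp\exp\{-cn^{1-2\kappa}(\log n)^2\}$, every active variable is ranked above every inactive one. This proves (i). ∎

In the remaining examples, $H$ is a fixed increasing bijection from $(0,\nu)$ to $(0,\infty)$, $m$ is positive, and $\varepsilon$ is uniform on $(0,\zeta)$. Then $D=I(T'<T)$, and for fixed $m$,
$$L(\emptyset)\to\tfrac14\,\mathrm{pr}\{m(X)\ne m(X')\}\qquad(\zeta\to0). \tag{A10}$$

*Proof of Theorem 3(ii).* Use (1) with $r=s$ and $a=120(\log n)/s$, and identify $\{1,\dots,s\}$ with the integers modulo $s$. Draw distinct indices $\pi_1,\dots,\pi_s$ uniformly from $\{1,\dots,p\}$. Put
$$B=\{k:X_{\pi_k}>1/2\},\qquad m(X)=\min_{0\le j<s}m_0(B+j).$$
This function is monotone and invariant under cyclic shifts, so Condition S holds.

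We apply Lemma 5 to the $ns$ sets $B_i+j$. For sets from different subjects, (A4) bounds the expected overlap ratio by $n^{-5}$. For two different shifts of one set $B$, the ratio is $(1+a)^{-N}$, where $N$ counts the $k$ with $k\in B$ and $k+j\notin B$, for a fixed $j\ne0$. All cycles of $k\mapsto k+j$ have length at least two, so they contain at least $s/3$ disjoint pairs $\{k,k+j\}$. The expected ratio is therefore at most $e^{-as/24}=n^{-5}$.

Up to total variation $2(ns)^2n^{-5}=o(1)$, we may thus assume that the values of $m$ for the $n$ subjects are conditionally independent and exponential, with rates $s\lambda(B_i)$. We reveal these values to the rule, which can simulate the errors and the censoring.

Fix $k$, and let $Q$ be the law obtained by deleting the factor $(1+a)^{I(k\in B_i)}$ from each rate. As in Step 2 above, $Q(\pi_k\in\hat A)\le d/(p-s)$. Under $Q$, the likelihood ratio of one observation has second moment at most $(1+a)^2/(1+2a)\le1+a^2$. The Cauchy–Schwarz inequality and a union bound give
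$$\mathrm{pr}(\pi_k\in\hat A\text{ for some }k)\le s\left(\frac{d\,e^{na^2}}{p-s}\right)^{1/2}+o(1).$$
Since $d\le p^{1/2}$ and $na^2\le120^2n^{1-2\kappa}(\log n)^2$, this tends to zero if the constant $K$ in the theorem is large enough.

The same coupling for two subjects shows that the prior mean of $\mathrm{pr}\{m(X)=m(X')\}$ tends to zero. By (A10), we can choose a nonrandom $\zeta=\zeta_n$ such that $L(\emptyset)\ge1/5$ with prior probability tending to one. On that event $m$ is not constant, so by symmetry all $s$ variables are active and the law belongs to $\mathcal S(s,v)$. Some realization in that event has the stated property. ∎

*Proof of Theorem 3(iii).* Active variables have $|\tau_k|\ge v/s$. If $\log p\le cn^{1-2\kappa}$ with $c$ small, then (A1) and Lemma 4(a) give $\max_k|\hat\tau_k-\tau_k|<v/(2s)$ with probability tending to one, uniformly over the class. This proves the first assertion.

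For the second, take $m(x)=\min_{k\le s}x_k$. In the limit $\zeta\to0$, we have $D=1$ exactly when the smallest of the $2s$ active covariate values belongs to the primed subject. If that value is $X_k'$, then $\mathrm{sgn}(X_k-X_k')=1$. If it belongs to another coordinate, the sign has mean zero. Hence $\tau_k\to1/(2s)$ for $k\le s$.

By (A10), we may choose $\zeta$ so that the law is in $\mathcal S(s,v)$ and $|\tau_k|\le1/s$. Then (A1) and Lemma 4(a) give $\max_{k\le s}|\hat\tau_k|\le2/s$ with probability tending to one. It remains to show that at least $d$ inactive statistics exceed $2/s$.

Since $\mathrm{pr}(\Delta=1)\ge g$, there are at least $gn/2$ failures with probability tending to one. Condition on values of the $(V_i,\Delta_i)$ for which this occurs. The first $n_1=\lfloor gn/4\rfloor$ failures have $N_j\ge gn/4$, and so $w_j\ge g/(4n)$.

Divide these failures into $l\le n_1$ groups of nearly equal size, and fix $k>s$. By Lemma 4(b), the sum of $w_j\xi_{kj}$ over a group is symmetric and has variance at least $c/(nl)$. Its fourth moment is at most a constant times its squared variance. By the Paley–Zygmund inequality, it exceeds $c_1(nl)^{-1/2}$ with probability at least $c_2$, for some positive constants $c_1$ and $c_2$. The groups are independent, and the sum of the remaining terms is independent of them and symmetric. Thus
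$$\mathrm{pr}\{\hat\tau_k>c_1(l/n)^{1/2}\}\ge c_2^{\,l}/2 .$$

Take $l=\lceil4n/(c_1s)^2\rceil$, which is of order $n^{1-2\kappa}$ and is at most $n_1$ for large $n$. The number of inactive statistics exceeding $2/s$ is conditionally binomial, with mean at least $(p-s)c_2^{\,l}/2$. If $\log p\ge Kn^{1-2\kappa}$ with $K$ large, this mean is at least $p^{3/4}$. The number then exceeds $d$ with probability tending to one, because $d\le p^{1/2}$. Hence $\hat{\mathcal M}$ contains no active variable with probability tending to one. ∎
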